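\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\F{{\cal F}}
\def\A{{\cal A}}

\title{Prediction with Experts Fitted on Windows:\\ The Exact Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to predict a changing time series is to fit models on windows of the past, freeze them, and aggregate their forecasts. We determine what this scheme can achieve on arbitrary data, when it is compared with all switching sequences of functions from the model class. An algorithm that knows nothing about the class is shown to have vanishing average regret for every class of finite sequential fat-shattering dimension. For Littlestone dimension $d$, $T$ steps and $k$ segments, its regret is $k^{1/(d+2)}T^{(d+1)/(d+2)}$ under the absolute loss and $k^{1/(d+1)}T^{d/(d+1)}$ under the square loss, up to logarithmic factors. For every $d\ge2$ both rates are optimal among all methods of aggregation, even if every window is fitted and only two generators alternate. Windows of one fixed length can force linear regret. For two-valued generators observed with unbiased noise, a polylogarithmic cost per segment is obtained.
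\end{abstract}

\section{Introduction}

\citet{VT23} study a time series of signals and responses that is produced by several generators replacing one another at unknown times. At each step they fit a model on a window of recent data and add it to a growing pool of experts. Their algorithm {\bf GMPP} aggregates the pool and predicts almost as well as any switching sequence of the fitted models.

This guarantee is useful if the pool contains a valid model for each generator, and that is taken as a hypothesis. Without stochastic assumptions there is no evident reason for it to hold. A model that is best on one window may be useless on the next. The function that is best on a segment may enter the pool only after the segment has ended, or never. So the basic question remains: does aggregation of fitted models compete with the \emph{generators}, that is, with arbitrary functions from the class $\F$ used for fitting?

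We show that it does, and we find the rate. Our algorithm uses $O(\log T)$ windows per step. Their left ends stay fixed while their right ends advance. No assumption is made about the data or about how the fitting method breaks ties. For two-valued classes of Littlestone dimension $d\ge2$ and comparison sequences with $k$ segments, the worst-case regret is as follows. Logarithmic factors and factors depending only on $d$ are omitted.

\begin{center}
\begin{tabular}{llll}
\hline
Windows & Responses, loss & Regret & Proved in\\
\hline
any & arbitrary, absolute & $k^{\frac1{d+2}}T^{\frac{d+1}{d+2}}$ & Theorems \ref{upper}, \ref{lower}\\
any & arbitrary, square & $k^{\frac1{d+1}}T^{\frac{d}{d+1}}$ & Theorems \ref{upper}, \ref{lower}\\
one length & arbitrary, either & $T$ & Proposition \ref{fixed}\\
any & generator plus noise, square & at most $k$ & Theorem \ref{noise}\\
\hline
\end{tabular}
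\end{center}

The upper bound is proved for real-valued classes and approximate fits. For the absolute loss, it gives vanishing average regret on every class that can be learned online by any method. The lower bounds allow Predictor to use the fits on all $O(T^2)$ windows. They need only two alternating generators, so in the worst case the recurrence of a generator does not help.

The aggregation rules themselves are known; see \citet{Vov98}, \citet{CV09} and \citet{MM17}. Starting copies of a learner at sparse, for example dyadic, times is also standard (\citealt{HS09}, \citealt{DGS15}). Those reductions need a base learner that already has small regret. A fitting method is not such a learner: following the latest fit can incur linear regret even when $\F$ has two elements. The Leaders algorithm of \citet{HK16} does aggregate past empirical minimizers. Its bound depends on the number of distinct minimizers, which in our setting can be of order $T$.

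The closest results concern online learning with an empirical risk minimization oracle. When the labels are given exactly by a function of the class, $2^{O(d)}$ mistakes suffice (\citealt{AAD23}, \citealt{KS24}) and exponentially many are necessary (\citealt{AHR25}). For arbitrary labels, \citet{AAD23} obtain regret $\tilde O(\sqrt{2^{O(d)}T})$ with $T^{2^{O(d)}}$ oracle calls. \citet{AHR26} obtain, for a fixed class and $0<c<1$, regret $\tilde O(T^{1-c/2})$ with $O(T^{1+c\,{\rm VC}(\F)})$ calls to a weaker consistency oracle. Both methods query the oracle with labels invented by the learner. Our algorithm makes $O(T\log T)$ calls, on unmodified windows chosen in advance. We know of no earlier regret bound $T^{1-\Omega(1/d)}$ with a nearly linear number of calls, and of no earlier determination of what window fits alone allow.

The idea of the upper bound is the following. Suppose that the regret grows at rate $\varepsilon$ on some window. Predictor does nearly as well as every model already fitted. Hence, along a suitable sequence of times, each later fit must beat each earlier fit on the steps between them. We call such a sequence a ladder, and we prove that a class of dimension $d$ supports only about $\varepsilon^{-d}$ rungs. The lower bounds arrange this many rungs as the leaves of a tree, each of which is revealed just after it has ceased to be useful.

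\section{Preliminaries}

\subsection{Prediction with experts fitted on windows}

Let $\F$ be a nonempty class of functions from a set of signals to $[0,1]$. The loss $\lambda(\gamma,y)\in[0,1]$ is assumed convex and $2$-Lipschitz in the forecast $\gamma\in[0,1]$. The main examples are $|\gamma-y|$ and $(\gamma-y)^2$ with $y\in[0,1]$. The horizon $T\ge2$ is known.

A \emph{window} is a set of steps $(s,t]=\{s+1,\dots,t\}$. Put
$$
L_f(s,t]=\sum_{u\in(s,t]}\lambda(f(x_u),y_u),\qquad L^*(s,t]=\inf_{f\in\F}L_f(s,t].
$$
A fitting method assigns to each window a \emph{fit} $f_{s,t}\in\F$ such that
\begin{equation}\label{fit}
L_{f_{s,t}}(s,t]\le L^*(s,t]+\rho .
\end{equation}
The number $\rho\ge0$ covers an optimization error or a bounded penalty term. Fits with $\rho=0$ are called exact.

\medskip
\noindent{\bf Protocol 1}
{\small
\medskip\hrule\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
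\item The signal $x_t$ is announced.
\item Predictor may evaluate any fit $f_{s,u}$ with $u<t$ at any of $x_1,\dots,x_t$.
\item Predictor announces $\gamma_t\in[0,1]$.
\item The response $y_t$ is announced, and Predictor loses $h_t=\lambda(\gamma_t,y_t)$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

Predictor has no other information about $\F$. We call a strategy for Predictor, possibly randomized, an \emph{aggregator}. Write $H(s,t]=\sum_{u\in(s,t]}h_u$ and $H_T=H(0,T]$.

A \emph{composite expert} $E$ with $k$ segments is a partition of $(0,T]$ into at most $k$ windows, together with a function from $\F$ for each of them. These functions are its \emph{generators}. They need not be fits. The total loss of $E$ is denoted by $L_T(E)$, and the regret is $H_T-L_T(E)$.

\subsection{Aggregating a growing pool of experts}

Suppose that at most $T^2$ experts enter a pool during at most $T$ steps, and that the pool is nonempty at the first step. Expert $i$ has loss $l_{i,t}\in[0,1]$ at step $t$. We use two known rules.

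\medskip\noindent{\bf Rule A} (\citealt{Vov98}, \citealt{CV09}). The loss is $\eta$-mixable if, for any experts' forecasts and any probability vector $(p_i)$, some forecast guarantees $e^{-\eta h_t}\ge\sum_ip_ie^{-\eta l_{i,t}}$ for every response. The square loss on $[0,1]$ is $2$-mixable. Each expert enters with weight $w_i=1$. Predictor uses such a forecast for $p_i\propto w_i$, and then multiplies each $w_i$ by $e^{\eta(h_t-l_{i,t})}$.

\medskip\noindent{\bf Rule B} (a form of the rule of \citealt{GSE14}). Each expert enters with weights $w_{i,\eta}=1$ for $\eta\in\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$. Predictor averages the forecasts with probabilities $p_i\propto\sum_\eta\eta w_{i,\eta}$. Put $\bar l_t=\sum_ip_il_{i,t}$, so that $h_t\le\bar l_t$ by convexity. Each $w_{i,\eta}$ is then multiplied by $1+\eta(\bar l_t-l_{i,t})$.

\begin{lemma}\label{pool}
Let expert $i$ enter after step $t$, and let $t'>t$ and $0<\delta\le1$. Rules A and B satisfy, respectively,
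$$
\sum_{u\in(t,t']}(h_u-l_{i,u})\le\frac{2\ln T}{\eta},
\qquad
\sum_{u\in(t,t']}(\bar l_u-l_{i,u})\le\delta(t'-t)+\frac{6\ln T}{\delta}.
$$
\end{lemma}

\emph{Proof.} Under Rule A an update does not increase the total weight. Hence $w_i\le T^2$ at all times, which is the first bound.

Under Rule B an update preserves the total weight, so $w_{i,\eta}\le T^3$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, the second sum is at most $\eta(t'-t)+3\eta^{-1}\ln T$ for each $\eta$ in the grid. If $\delta\ge1/T$, take $\eta\in[\delta/2,\delta]$. Otherwise the claimed bound exceeds $T$. $\Box$

\medskip
Put $r(\delta)=2\eta^{-1}\ln T$ for Rule A and $r(\delta)=6\delta^{-1}\ln T$ for Rule B. In both cases the regret to expert $i$ on $(t,t']$ is at most $\delta(t'-t)+r(\delta)$.

\subsection{Dimension of a class and ladders}

Let $\alpha\ge0$. The dimension $D_\alpha$ is defined recursively. The empty class has dimension $-1$, and every other class has dimension at least $0$. For $d\ge0$, we have $D_\alpha(V)\ge d+1$ if there are a signal $x$ and a number $\theta$ such that both classes
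$$
\{f\in V:f(x)\le\theta\},\qquad\{f\in V:f(x)>\theta+\alpha\}
$$
have dimension at least $d$. Up to the convention on the scale, this is the sequential fat-shattering dimension of \citet{RST15}. A class is \emph{two-valued} if all its functions take values in one two-point set. For such a class $D_0$ is the Littlestone dimension (\citealt{Lit88}), and $D_\alpha\le D_0$.

A signal $x$ \emph{separates} $f$ and $f'$ if $|f(x)-f'(x)|>\alpha$. The next fact underlies Littlestone's algorithm and its real-valued versions.

\begin{lemma}\label{split}
For a finite nonempty class $V$ and a signal $x$, there are $V^-,V^+\subseteq V$ of dimension less than $D_\alpha(V)$ such that every pair in $V$ separated by $x$ has a member in $V^-\cup V^+$.
\end{lemma}

\emph{Proof.} Let $\theta$ be the least of the values $f(x)$, $f\in V$, for which $\{f\in V:f(x)\le\theta\}$ has dimension $D_\alpha(V)$. Take $V^-=\{f\in V:f(x)<\theta\}$ and $V^+=\{f\in V:f(x)>\theta+\alpha\}$. The first has smaller dimension by the choice of $\theta$, and the second by the definition of $D_\alpha$. All remaining values lie in $[\theta,\theta+\alpha]$. $\Box$

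\medskip
Fix a sequence of signals $z_1,z_2,\dots$ and $0<p\le1$. A \emph{$p$-ladder} with $N$ rungs consists of integers $0\le t_1<\dots<t_N$ and functions $f_1,\dots,f_N$ with the following property. For all $i<j$, the signal $z_t$ separates $f_i$ and $f_j$ for at least $p(t_j-t_i)$ steps $t\in(t_i,t_j]$.

A related triangular configuration, in which the later functions make no errors, is used by \citet{AAD23}. The repeated passage to a subclass of smaller dimension is in the spirit of \citet{MS14}. Our difficulty is that the rungs of a subclass can be very unevenly spaced. The potential in the next proof handles this while keeping the exponent $d$.

\begin{lemma}\label{ladder}
Suppose that the functions of a $p$-ladder lie in a class with $D_\alpha\le d$, and that $t_{i+1}-t_i\ge\mu>0$ for all $i$. Then, for every $0<\kappa\le1/2$,
$$
N\le\left(\frac{16}{\kappa p}\right)^{d}\max\left\{1,\frac{t_N-t_1}{\mu}\right\}^{\kappa}.
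$$
\end{lemma}

\emph{Proof.} Put $A=16/(\kappa p)$. For a nonempty set $I$ of indices let
$$
S(I)=\max\left\{1,\frac{t_{\max I}-t_{\min I}}{\mu}\right\},\qquad\Phi(I)=\frac{|I|}{S(I)^\kappa}.
$$
If $|I|\ge2$, the maximum equals its second term. We prove by induction on $d$ that $\Phi(I)\le A^d$ whenever $\{f_i:i\in I\}$ has dimension at most $d$. Any two rungs are separated by some signal, so for $d=0$ we have $|I|=1$ and $\Phi(I)=1$.

Let $d\ge1$. Replace $I$ by a nonempty subset that maximizes $\Phi$. We may assume that $I=\{i_1<\dots<i_n\}$ with $n\ge2$. Put $\tau=t_{i_n}-t_{i_1}$ and $q=\lfloor\kappa n/2\rfloor+1$. The middle part $I'=\{i_q,\dots,i_{n+1-q}\}$ has at least $(1-\kappa)n$ elements, and at least two. From $\Phi(I')\le\Phi(I)$ we obtain
$$
S(I')\ge(1-\kappa)^{1/\kappa}S(I)\ge S(I)/4 .
$$
Thus each of the $q$ disjoint pairs $(i_a,i_{n+1-a})$, $1\le a\le q$, is at least $\tau/4$ steps apart. Each pair is therefore separated at no fewer than $p\tau/4$ of the $\tau$ steps of $(t_{i_1},t_{i_n}]$. By averaging, one signal separates at least $pq/4\ge p\kappa n/8$ of these pairs.

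Apply Lemma~\ref{split} to this signal and the class $\{f_i:i\in I\}$. One of $V^-$ and $V^+$ contains $f_i$ for all $i$ in a set $I''\subseteq I$ of size at least $p\kappa n/16=n/A$. Since $S(I'')\le S(I)$, the induction hypothesis gives $\Phi(I)\le A\Phi(I'')\le A^d$. $\Box$

\section{Algorithm for tracking arbitrary generators}

The analysis compares fits on windows with a common left end. Call $(s,t]$ \emph{anchored} if, for some integer $j\ge0$, the number $s$ is divisible by $2^j$ and $t-s\le2^j$. Every initial part of an anchored window is anchored. At most $1+\lceil\log_2t\rceil$ anchored windows end at $t$, since their left ends have the form $2^j\lfloor(t-1)/2^j\rfloor$.

Every window $(s,t]\subseteq(0,T]$ is a disjoint union of at most $\lceil\log_2T\rceil$ anchored windows. Indeed, if it is not anchored, let $2^j$ be the largest power of two dividing $s$, cut off $(s,s+2^j]$, and repeat. The exponent $j$ increases with each cut, and $2^j<T$.

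Our algorithm aggregates the anchored window fits.

\medskip
\noindent{\bf Algorithm AWF}
{\small
\medskip\hrule\medskip
\noindent Choose Rule A (for a mixable loss) or Rule B. Start the pool with the constant $1/2$.

\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Receive $x_t$ and evaluate all experts of the pool at $x_t$.
\item Compute $\gamma_t$ by the chosen rule.
\item Receive $y_t$ and update the weights.
\item If $t<T$, add $f_{s,t}$ to the pool for each anchored window $(s,t]$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\medskip
}

The algorithm does not depend on $\F$, on $\rho$, or on any parameter of the next theorem other than $T$.

\begin{theorem}\label{upper}
Let $0<\varepsilon\le1$, let $d=D_{\varepsilon/16}(\F)<\infty$, and put $\Delta=r(\varepsilon/4)+\rho+2$. For all data, all fits satisfying (\ref{fit}), and every composite expert $E$ with $k$ segments, {\bf AWF} satisfies
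$$
H_T\le L_T(E)+\varepsilon T+5k\lceil\log_2T\rceil\,\Delta
\left(\frac{2^{16}\ln(e/\varepsilon)}{\varepsilon}\right)^{d}.
$$
\end{theorem}

\emph{Proof.} Put $\ell=\ln(e/\varepsilon)\ge1$. Split each segment of $E$ into anchored windows. It suffices to prove, for each anchored window $(s,s+n]$, that
\begin{equation}\label{window}
H(s,s+n]-L^*(s,s+n]\le\varepsilon n+5\Delta(2^{16}\ell/\varepsilon)^d .
\end{equation}
For $s\le t\le s+n$ define
$$
U(t)=H(s,t]-L^*(s,t]-\frac\varepsilon2(t-s).
$$
Then $U(s)=0$. Also $U(t)-U(t-1)\le1$, because $h_t\le1$ and $L^*(s,t]$ is nondecreasing in $t$. If $U(s+n)<\Delta$, then (\ref{window}) holds. Otherwise put $N=\lfloor U(s+n)/\Delta\rfloor$, and note that $n\ge\Delta$.

For $1\le i\le N$, let $t_i$ be the first time at which $U\ge i\Delta$, and let $f_i=f_{s,t_i}$. We have $i\Delta\le U(t_i)<i\Delta+1$. Hence for $i<j$,
\begin{equation}\label{gap}
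t_j-t_i\ge U(t_j)-U(t_i)\ge\Delta-1\ge\Delta/2 .
\end{equation}

We show that these fits form a ladder. Fix $i<j$ and put $\tau=t_j-t_i$. The earlier fit is in the pool after step $t_i$, so Lemma~\ref{pool} gives
$$
L_{f_i}(t_i,t_j]\ge H(t_i,t_j]-\frac\varepsilon4\tau-r(\varepsilon/4).
$$
For the later fit, (\ref{fit}) gives
$$
L_{f_j}(t_i,t_j]=L_{f_j}(s,t_j]-L_{f_j}(s,t_i]\le L^*(s,t_j]+\rho-L^*(s,t_i].
$$
Subtracting, and using (\ref{gap}) and the definition of $\Delta$, we get
$$
L_{f_i}(t_i,t_j]-L_{f_j}(t_i,t_j]
\ge U(t_j)-U(t_i)+\frac\varepsilon4\tau-r(\varepsilon/4)-\rho\ge\frac\varepsilon4\tau .
$$
Take $\alpha=\varepsilon/16$. A step that does not separate $f_i$ and $f_j$ contributes at most $\varepsilon/8$ to the left side, and any other step contributes at most $1$. So at least $\varepsilon\tau/8$ steps separate them, and we have an $(\varepsilon/8)$-ladder.

Apply Lemma~\ref{ladder} with $\mu=\Delta/2$ and $\kappa=1/(2\ell)$. Writing $A=256\ell/\varepsilon$, we obtain
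$$
N\le A^d\left(\frac{2n}\Delta\right)^\kappa
=A^d\left(\frac4\varepsilon\right)^\kappa\left(\frac{\varepsilon n}{2\Delta}\right)^\kappa .
$$
Thus either $N\le\varepsilon n/(2\Delta)$ or $N^{1-\kappa}\le A^d(4/\varepsilon)^\kappa$. We have $\kappa/(1-\kappa)\le1/\ell$. Since $1/\varepsilon=e^{\ell-1}$, we also have $A\le256^\ell$ and $4/\varepsilon\le4^\ell$. In the second case, therefore,
$$
N\le A^{d(1+1/\ell)}(4/\varepsilon)^{1/\ell}\le4(256A)^d .
$$
The left side of (\ref{window}) is less than $\varepsilon n/2+(N+1)\Delta$, so (\ref{window}) holds in both cases. $\Box$

\begin{corollary}\label{universal}
Suppose that $D_\alpha(\F)<\infty$ for all $\alpha>0$, that $\rho$ is fixed, and that $k=o(T/\ln^2T)$. Then {\bf AWF} satisfies $H_T\le L_T(E)+o(T)$, uniformly over all data and all composite experts with $k$ segments.
\end{corollary}

\emph{Proof.} For each fixed $\varepsilon$, the last term in Theorem~\ref{upper} is $O(k\ln^2T)$. $\Box$

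\medskip
For the absolute loss, finiteness of all $D_\alpha(\F)$ is necessary for regret $o(T)$, even when $k=1$ and Predictor knows $\F$ (\citealt{RST15}). Thus no learnable class is lost by restricting Predictor to frozen window fits.

\begin{corollary}\label{rates}
Let $\F$ be two-valued with Littlestone dimension at most $d$, let the fits be exact, and put $\Lambda=\ln(eT)$. With Rule B,
$$
H_T-L_T(E)\le2^{17}\Lambda\,k^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.
$$
With Rule A and the square loss,
$$
H_T-L_T(E)\le2^{17}\Lambda\,(k\Lambda)^{\frac1{d+1}}T^{\frac d{d+1}}.
$$
\end{corollary}

\emph{Proof.} Take $\varepsilon=2^{16}\Lambda(k/T)^{1/(d+2)}$ in the first case and $\varepsilon=2^{16}\Lambda(k\Lambda/T)^{1/(d+1)}$ in the second. If $\varepsilon>1$, the bound is trivial. Otherwise $\ln(e/\varepsilon)\le\Lambda$ and $\lceil\log_2T\rceil\le2\Lambda$. Moreover, $\Delta\le24\Lambda/\varepsilon$ in the first case and $\Delta\le2\Lambda$ in the second. In both cases the last term in Theorem~\ref{upper} is at most $\varepsilon T$. $\Box$

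\subsection{Optimality among all aggregators}\label{sec-lower}

\begin{theorem}\label{lower}
For every $d\ge2$ there are $c_d,C_d>0$ with the following property. Let $T\ge C_dk\ln^dT$, and let any aggregator be given. There are a two-valued class of Littlestone dimension at most $d$, an exact fitting method, a data sequence, and a composite expert with $k$ segments and at most two distinct generators, for which the expected regret is at least
$$
c_d\,(\ln T)^{-\frac2{d+2}}\,k^{\frac1{d+2}}T^{\frac{d+1}{d+2}}
$$
under the absolute loss. Under the square loss the same holds with the bound
$$
c_d\,k^{\frac1{d+1}}T^{\frac d{d+1}} .
$$
\end{theorem}

\citet{HK16} also prove a lower bound by making the empirical minimizers useless for the future. Here this must be done for all windows at once, within a fixed dimension.

\medskip
\emph{Proof.} We draw the class and the data at random, independently of the aggregator, and bound the average regret. Some fixed realization then has the required property.

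Let $x_t=t$, and let $y_1,y_2,\dots$ be independent fair bits.\footnote{One may instead draw the signals uniformly from $[0,1]$ and let every function equal the baseline $v$ at all other points. Then evaluating fits at finitely many points of Predictor's own choice almost surely gives no extra information.} Put $(v,\omega)=(0,1)$ for the absolute loss and $(v,\omega)=(1/2,1/4)$ for the square loss. The forecast $v$ minimizes the expected loss against a fair bit.

For a set $B$ of steps, let $f_B$ equal $1$ on $B$ and $v$ elsewhere. The \emph{gain} of $B$ on a window $W$ is $(L_{f_\emptyset}(W)-L_{f_B}(W))/\omega$. A step of $B\cap W$ with response $1$ contributes $+1$. A step of $B\cap W$ with response $0$ contributes $-1$ for the absolute loss and $-3$ for the square loss. The exact fits are the sets of largest gain.

\medskip\noindent\emph{Step 1. The class.}
There are $k'=\lceil k/2\rceil$ epochs. Each has its own complete $b$-ary tree of depth $d$, with $N=b^d$ leaves numbered from left to right. A schedule assigns each step to at most one non-root node, by three operations.
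\begin{itemize}
\item To \emph{pay} a node, wait for the next response $1$ and assign that step to the node.
\item To \emph{charge} a node, wait for the next response $0$ and assign that step to the node.
\item To \emph{test} a leaf, assign the next step to it, whatever the response.
\end{itemize}
Steps spent waiting are not assigned. A payment or a charge takes two steps on average.

Each epoch has a \emph{main part}, specified in Steps 3 and 4, in which the path to the last leaf receives exactly $M$ payments and nothing else. Between consecutive main parts, the last leaf of the earlier epoch is charged $M$ times. After the final main part nothing is assigned. All sets below are restricted to $(0,T]$.

The set of a leaf consists of the steps assigned to the nodes on its path. Let $G$ be the union of the sets of the last leaves of all epochs. The family $\A$ consists of the following sets, in this order:
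\begin{itemize}
\item the empty set, and then all singletons;
\item the sets of the leaves other than the last ones, ordered by epoch and number;
\item the set $G$.
\end{itemize}
Put $\F=\{f_B:B\in\A\}$. The fitting method returns the first set of largest gain.

\medskip\noindent\emph{Step 2. The dimension is at most $d$.}
For a node $\nu$ of depth $j\ge1$, let $\A_\nu$ consist of the sets of the leaves below $\nu$, with $G$ in place of the last leaf. Consider $\A_\nu$, possibly enlarged by one singleton $\{x\}$ with $x$ assigned to $\nu$. A step that splits this family is of one of three kinds:
\begin{itemize}
\item it is assigned to a proper descendant $\nu'$ of $\nu$, and one side is $\A_{\nu'}$;
\item it is assigned to $\nu$ or to an ancestor of $\nu$, and one side contains only $\{x\}$;
\item it is a step of $G$ from another epoch, and one side contains only $G$.
\end{itemize}
By induction from the leaves, $\A_\nu$ has dimension at most $d-j$, and the enlarged family has dimension at most $\max\{d-j,1\}\le d-1$. For any step $x$, the members of $\A$ containing $x$ form such an enlarged family, or consist of $\{x\}$ alone. Hence $\A$ has dimension at most $d$.

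\medskip
During a main part the leaves are \emph{opened} from left to right and then stay open. The last leaf is never opened. A set is \emph{harmless} for a window $W$ ending at $t$ if it is empty, is a singleton in $W$, or is the set of a leaf that is open after step $t$. We arrange two properties.
\begin{itemize}
\item[(P1)] If a leaf is open after step $t-1$, then $y_1,\dots,y_{t-1}$ determine whether $t$ belongs to its set.
\item[(P2)] Let $W\subseteq(0,T]$ be a window inside a main part. For each leaf of that epoch that is still closed at the end of $W$, some harmless set contained in this main part gains at least as much on $W$.
\end{itemize}
For $1\le i<N$, the \emph{frontier of $i$} consists of the right siblings of the nodes on the path to leaf $i$. It has at most $d(b-1)$ nodes, and their subtrees partition the leaves $i+1,\dots,N$. We say that a leaf is paid whenever a node on its path is paid.

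\medskip\noindent\emph{Step 3. The main part for the square loss.}
There are $M=N-1$ cycles. In cycle $i$, pay leaf $i$, open it, and then pay the nodes of its frontier from right to left. Thus every leaf $j\ge i$ is paid exactly once in cycle $i$. An open leaf receives no further steps, so (P1) holds.

To check (P2), suppose that exactly $i$ leaves are open at the end of $W$, and that a leaf $j>i$ is paid $a$ times in $W$. If $a\le1$, the empty set or a singleton suffices. Let $a\ge2$. These payments lie in $a$ consecutive cycles, with numbers at most $i$. In each of those cycles before cycle $i$, leaf $i$ is paid no earlier than leaf $j$, and so within $W$. The payment to leaf $i$ in cycle $i$ also lies in $W$, since $W$ begins in an earlier cycle. Hence leaf $i$ gains at least $a$.

\medskip\noindent\emph{Step 4. The main part for the absolute loss.}
Put $K=\lceil32\ln T\rceil$ and $b=Kg$, where $g\ge1$ is an integer. Divide the leaves into $P=N/K$ consecutive groups of $K$. There are $P-1$ phases, each of $g$ cycles, so that $M=(P-1)g$. Group $i$ is opened at the first step of phase $i$. In each cycle of this phase, first test each leaf of group $i$ exactly $36g$ times, in a fixed order. Then pay every node of the frontier of $iK$. An open leaf is never paid again, and the time of each test is determined by the earlier responses. So (P1) holds.

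The responses at the test steps are independent fair bits. For a sum $S_n$ of $n$ independent signs, ${\bf E}S_n^4\le3n^2$. The Paley--Zygmund inequality and symmetry give ${\bf P}(S_n\ge\sqrt n/2)\ge3/32$.

Consider a run of consecutive test steps within one phase, ignoring the other steps between them. Let $n$ be the least number of tests in the run over the $K$ leaves of the group, and suppose that $n\ge1$. Except with probability $(29/32)^K\le T^{-3}$, some leaf gains at least $\sqrt n/2$ from the run. The first $T$ test steps contain at most $T^2$ runs. So with probability at least $1-1/T$ this holds for all of them. We call this the good event and prove (P2) on it.

Let $W$ end in phase $i$, and let a closed leaf be paid $a$ times in $W$. As before, we may assume that $a\ge2$.

Suppose first that $W$ contains no whole phase. Then it meets at most two phases, and $a\le2g$. It contains all the tests of at least $a-1$ cycles, and at least $(a-1)/2\ge a/4$ of these cycles lie in one phase. On the tests of that phase that lie in $W$, some open leaf gains at least
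$$
\tfrac12\sqrt{9ag}\ge a .
$$
Payments can only add to its gain.

Now suppose that $W$ contains a whole phase, and let $i'\in\{i-1,i\}$ be the last such phase. Some leaf of group $i'$ gains at least $\frac12\sqrt{36g^2}=3g$ from its tests. Before phase $i'$, this leaf and the closed leaf are each paid once per cycle. On that part of $W$ the closed leaf is therefore ahead by at most $1$. From phase $i'$ on, the closed leaf is paid at most $2g$ times. Since $3g\ge2g+1$, (P2) follows.

\medskip\noindent\emph{Step 5. Every fit is harmless.}
Assume (P2), and take any window $W\subseteq(0,T]$. Sets disjoint from $W$ lose the tie to $\emptyset$. For a closed leaf other than a last one, apply (P2) to the intersection of $W$ with its main part. The harmless set obtained has at least the same gain on $W$ and comes earlier in the order.

It remains to exclude $G$. If $W$ meets no main part, the gain of $G$ is at most $0$. If $W$ meets $a\ge1$ main parts, it contains the $a-1$ series of charges between them. Each series contributes at most $-M$, and each main part contributes at most $M$. So the gain of $G$ on $W$ is at most its gain on the intersection of $W$ with the first of these main parts. By (P2), a harmless set gains at least this much on $W$, and $G$ is last in the order.

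\medskip\noindent\emph{Step 6. The regret.}
Consider the modified game in which each fit is the first set of largest gain among the harmless ones. By (P1), everything that Predictor sees before forecasting at step $t$ is then a function of $y_1,\dots,y_{t-1}$. Hence its expected loss is at least that of $f_\emptyset$. By Step 5, the two games coincide always for the square loss, and on the good event for the absolute loss. In the real game, therefore,
$$
{\bf E}H_T\ge{\bf E}L_{f_\emptyset}(0,T]-1 .
$$

Let $E$ use $f_\emptyset$ during the series of charges and $f_G$ at all other times. It has at most $2k'-1\le k$ segments. Its gain is always nonnegative, and equals $k'M$ if the schedule ends by step $T$. If the expected length of the schedule is at most $T/2$, this happens with probability at least $1/2$. The expected regret is then at least $k'M/8$ for the square loss, where no good event is needed, and at least $k'M/2-1$ for the absolute loss.

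For the square loss, a cycle together with one charge takes at most $2db$ steps on average. Take the largest integer $b$ with $4dk'b^{d+1}\le T$. If $C_d$ is large enough, then $b\ge2$, and
$$
k'M\ge\tfrac12k'b^d\ge c\,k'(T/k')^{\frac d{d+1}},
$$
where $c>0$ depends only on $d$.

For the absolute loss, a cycle together with one charge takes at most $(36+2d)b$ steps on average. Also $b^{d+1}/(2K^2)\le M\le b^{d+1}/K^2$. Take the largest integer $g$ for which $b=Kg$ satisfies $2(36+2d)k'b^{d+2}\le K^2T$. If $C_d$ is large enough, then $g\ge1$. In this case $M\ge K/2\ge4$ and
$$
\tfrac12k'M-1\ge\tfrac14k'M\ge c\,K^{-\frac2{d+2}}\,k'(T/k')^{\frac{d+1}{d+2}} .
$$
Since $k'\ge k/2$, both bounds follow. $\Box$

\subsection{Windows of a fixed length}

The algorithm {\bf GMPP} fits its experts on a sliding window of one length. The next statement shows that no analogue of Corollary~\ref{universal} holds for such a pool, however the length is tuned and however the experts are aggregated. It does not conflict with a regret bound relative to the fitted experts themselves.

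\begin{proposition}\label{fixed}
Let $1\le m\le T$, and let an aggregator use only fits on windows of length $m$. For either the absolute or the square loss, there are a class of Littlestone dimension at most $2$, exact fits and data for which its expected regret to a single function is at least $T/1600$.
\end{proposition}

\emph{Proof.} We keep the notation of Section~\ref{sec-lower}.

Let $m<96$. Take fair bits as responses, and let $G$ consist of the multiples of $m$ at which the response is $1$. The class is given by $\emptyset$, the singletons and $G$. The gain of $G$ on any window of length $m$ is at most $1$, so the fit can always be taken to be $\emptyset$ or a singleton in the window. Predictor's expected gain over $f_\emptyset$ is then at most $0$. That of $G$ is $\lfloor T/m\rfloor/2\ge T/400$.

Let $m\ge96$. Divide time into blocks of length $n=\lfloor m/2\rfloor$, and put $g=\lfloor n/16\rfloor$. The responses are fair bits, with one exception: once all the remaining steps of a block are needed to bring its number of ones to $4g$, they are forced to be ones. By Hoeffding's inequality, a block contains a forced step with probability at most $e^{-n/8}<1/400$.

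Let $B_i$ consist of the first $3g$ ones of block $i$, and let $G$ contain the next $g$ ones of every block. These sets are disjoint, so together with $\emptyset$ they give a class of dimension $1$. A window of length $m$ contains a whole block $i$ and meets at most three blocks. Hence $B_i$ is an exact fit, and $f_{B_i}$ equals $v$ at all later steps. Predictor can gain in expectation only at forced steps, so its expected gain is at most $T/400$. The gain of $G$ is at least $g\lfloor T/n\rfloor\ge T/64$.

In both cases the expected gains differ by at least $T/400$, and $\omega\ge1/4$. $\Box$

\subsection{Generators observed with noise}

In Theorem~\ref{lower} the generators have only a small advantage over a constant forecast. We now suppose that they give the conditional mean of the response. The same anchored fits then yield a much smaller regret, if they are combined by voting.

The phases below follow the noiseless algorithm of \citet{AAD23}. Since mistakes relative to the generator cannot be observed, we count disagreements with the current fit. \citet{FHQR24} also convert offline estimates into online ones, but their general conversion uses knowledge of the class.

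\begin{theorem}\label{noise}
Consider the square loss with $y_t\in[0,1]$ and exact fits. There is an aggregator of anchored fits with the following property. Let $\F$ be two-valued with Littlestone dimension at most $d$. Let $E$ be a fixed composite expert with $k$ segments, whose generator at step $t$ is $G_t$. Suppose that
$$
{\bf E}(y_t\mid x_1,y_1,\dots,y_{t-1},x_t)=G_t(x_t),
$$
where the signals may depend on the past in any way. Then, with an absolute constant $C$,
$$
{\bf E}(H_T-L_T(E))\le C(d+1)2^{16d}\,k\ln^3T .
$$
\end{theorem}

\emph{Proof.} For each $0\le s<T$ and each $M\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$ we define a \emph{voter}. It works at the steps $t$ for which $(s,t]$ is anchored, and afterwards forecasts $1/2$. At step $s+1$ it forecasts $1/2$, and then it stores $f_0=f_{s,s+1}$.

In phase $i=1,2,\dots$ it forecasts by a weighted majority of $f_0,\dots,f_{i-1}$. The phase ends at the first $t$ for which $f_{s,t}$ disagrees with the voter at $M$ or more steps of the phase. The voter then chooses a set $Z_i$ of $M$ such steps and stores $f_i=f_{s,t}$. The weights come from Rule B, with phases in place of steps. The loss of $f_j$ in phase $i$ is the fraction of $Z_i$ on which $f_j$ \emph{agrees} with the voter. Since the voter follows the majority, $\bar l_i\ge1/2$.

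Predictor aggregates the voters, of which there are at most $T^2$, by Rule A. A voter enters the pool after step $s$.

We first bound the errors of a fit on its own window. By \citet{BPS09}, there are at most $(T+1)^d$ deterministic rules $\phi_t(x_1,\dots,x_t)$ such that, on any sequence of $T$ signals, each $f\in\F$ agrees throughout with one of them. Fix a rule and a window inside a segment of $E$. Put $\delta_t=\phi_t-G_t(x_t)$ and $\xi_t=y_t-G_t(x_t)$. Hoeffding's lemma gives
$$
{\bf E}\exp\sum(2\delta_t\xi_t-\delta_t^2/2)\le1,
$$
where the sum is over the window. If the rule loses no more than the generator on the window, the exponent is at least $\sum\delta_t^2/2$.

Let $\sigma$ be the distance between the two values of $\F$, and put $\beta=\ln(T^3(T+1)^d)$ and $Q=2\beta/\sigma^2$. By Markov's inequality and a union bound, the following holds with probability at least $1-1/T$: every fit on a window inside a segment differs from the generator at no more than $Q$ steps of that window. Assume this event.

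Take an anchored window inside a segment. Suppose that $16Q\le T$, and consider the voter with the same left end and with $16Q\le M<32Q$. We count the phases that it completes in this window.

Let $j<j'$. By Lemma~\ref{pool} with $\delta=1/8$, the function $f_j$ agrees with the voter on at least $M(\frac38(j'-j)-48\ln T)$ steps of $Z_{j+1}\cup\dots\cup Z_{j'}$. On each of these sets $Z_i$, the function $f_{j'}$ agrees with the voter only where it differs from $f_i$. There are at most $2Q\le M/8$ such steps. Put $m=\lceil384\ln T\rceil$. If $j'-j\ge m$, it follows that $f_j$ and $f_{j'}$ differ on at least one eighth of this union.

Thus $f_0,f_m,f_{2m},\dots$ form a $(1/8)$-ladder, with $\alpha=0$ and equal gaps $mM$, on the concatenated signals of $Z_1,Z_2,\dots$. Lemma~\ref{ladder} with $\kappa=1/2$ gives $N\le256^d\sqrt N$, that is, $N\le2^{16d}$. So there are at most $m2^{16d}$ phases, including an unfinished one.

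Just before the last step of a phase, the current fit disagrees with the voter at fewer than $M$ steps of the phase. Hence the voter differs from the generator at most $M+Q\le33Q$ times per phase. Its total squared distance from the generator on the window is at most
$$
1+33Q\sigma^2m2^{16d}=1+66\beta m2^{16d}.
$$
If $16Q>T$, the same bound holds for any voter with this left end, since then $\sigma^2T\le32\beta$.

The expected excess square loss of a voter equals its expected total squared distance from the generator. The exceptional event adds at most $1$ to this, and Rule A adds at most $\ln T$. Summing over at most $k\lceil\log_2T\rceil$ anchored windows, and using $\beta=O((d+1)\ln T)$, completes the proof. $\Box$

\section{Conclusion}

Aggregation of frozen window fits competes with arbitrary switching generators, without any hypothesis that a valid model is present in the pool. Anchored windows suffice, while a sliding window of one length does not. For classes of Littlestone dimension $d\ge2$, the optimal exponents of $T$ are $(d+1)/(d+2)$ for the absolute loss and $d/(d+1)$ for the square loss.

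These exponents describe the worst class of a given dimension. Particular classes, such as linear regression, admit much better rates. The logarithmic factors and the dependence of the constants on $d$ have not been optimized. The algorithm {\bf AWF} evaluates $O(t\log t)$ stored models at step $t$, and we have not determined how many of them can be discarded without changing the exponents.

\begin{thebibliography}{99}

\bibitem[Assos et~al.(2023)]{AAD23}
A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis and M.~Fishelson.
Online learning and solving infinite games with an ERM oracle. COLT, 2023. arXiv:2307.01689.

\bibitem[Attias et~al.(2025)]{AHR25}
I.~Attias, S.~Hanneke and A.~Ramaswami.
Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.

\bibitem[Attias et~al.(2026)]{AHR26}
I.~Attias, S.~Hanneke and A.~Ramaswami.
Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

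\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. COLT, 2009.

\bibitem[Chernov and Vovk(2009)]{CV09}
A.~Chernov and V.~Vovk. Prediction with expert evaluators' advice. ALT, 2009.

\bibitem[Daniely et~al.(2015)]{DGS15}
A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.

\bibitem[Foster et~al.(2024)]{FHQR24}
D.~J. Foster, Y.~Han, J.~Qian and A.~Rakhlin.
Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.

\bibitem[Gaillard et~al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz and T.~van Erven. A second-order bound with excess losses. COLT, 2014.

\bibitem[Hazan and Koren(2016)]{HK16}
E.~Hazan and T.~Koren. The computational power of optimization in online learning. STOC, 2016. arXiv:1504.02089.

\bibitem[Hazan and Seshadhri(2009)]{HS09}
E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. ICML, 2009.

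\bibitem[Kozachinskiy and Steifer(2024)]{KS24}
A.~Kozachinskiy and T.~Steifer. Simple online learning with consistent oracle. COLT, 2024. arXiv:2308.08055.

\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Malliaris and Shelah(2014)]{MS14}
M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Transactions of the AMS}, 366:1551--1585, 2014.

\bibitem[Mourtada and Maillard(2017)]{MM17}
J.~Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. ALT, 2017.

\bibitem[Rakhlin et~al.(2015)]{RST15}
A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16:155--186, 2015.

\bibitem[Vovk(1998)]{Vov98}
V.~Vovk. A game of prediction with expert advice. \emph{Journal of Computer and System Sciences}, 56:153--173, 1998.

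\bibitem[V'yugin and Trunov(2023)]{VT23}
V.~V'yugin and V.~Trunov. Prediction of locally stationary data using expert advice. arXiv preprint, October 2023.

\end{thebibliography}

\end{document}
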